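# INTEGER PACKING OF T-JOINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a minimum $T$-cut can exceed the maximum number of edge-disjoint $T$-joins by a factor of $3/2$, even when $|T|=4$. We show that a linear program with parity constraints determines this number, in every graph, up to an additive error of at most $200|T|^3$. For fixed $|T|$, and with parallel edges listed explicitly, a packing within this error can be found in polynomial time, and the problem has a polynomial time approximation scheme.

## 1. Introduction

We give a min-max relation for the number of edge-disjoint $T$-joins in an arbitrary graph, exact up to an additive term that depends only on $|T|$. Let $G=(V,E)$ be a graph with $m$ edges, parallel edges allowed, and let $T\subseteq V$ have even cardinality $t\ge2$. The nodes in $T$ are *terminals* and the others are *inner*. For $S\subseteq V$, let $\delta(S)$ be the set of edges between $S$ and $V\setminus S$. If $|S\cap T|$ is odd, we call $S$ *odd* and $\delta(S)$ a *$T$-cut*. A *$T$-join* is an edge set whose nodes of odd degree are exactly the terminals. We write $\lambda$ for the minimum size of a $T$-cut and $\nu$ for the maximum number of edge-disjoint $T$-joins.

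By a theorem of Edmonds & Johnson [7] and blocking duality, $\lambda$ is the value of a maximum fractional packing of $T$-joins. Padberg & Rao [17] showed how to compute $\lambda$, and Barahona [2] gave a combinatorial algorithm that finds the packing. Computing $\nu$ is NP-hard by a result of Holyer [12].

Most work on $\nu$ assumes that all $T$-cuts have the same parity. Under this assumption Cohen & Lucchesi [4] proved that $\nu=\lambda$ if $t\le 8$. The conjectures of Fulkerson and Seymour [20] discussed in [2] belong to the same setting. So does Seymour's conjecture on planar $r$-graphs, recently proved by Jiang, Ma & Shi [13]. For general graphs, Abdi, Cornuéjols & Palion [1] proved that some optimal fractional packing is dyadic, and DeVos & Seymour [5] proved that $\nu\ge\lfloor\lambda/3\rfloor$.

Without a parity assumption, $\lambda$ does not determine $\nu$ even asymptotically.

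**Example.** Take four terminals. For each three of them add $n$ inner nodes adjacent to exactly those three. Then $\lambda=3n$. A $T$-join has at least four edges, and a packing uses at most two edges at each inner node, so $\nu\le2n$. This bound is attained.

Call an edge set *even* if it has even degree at every inner node. The union of disjoint $T$-joins is even. By [7], the convex hull $P(G)$ of the incidence vectors of even sets is given by (3)-(4) below. Therefore $\nu$ is at most the value $\rho$ of the linear program

$$
\begin{aligned}
(1)\quad&\max\ k\\
(2)\quad&x(\delta(S))\ge k &&\text{for every odd set } S,\\
(3)\quad&\sum_{e\in\delta(U)\setminus I}x_e+\sum_{e\in I}(1-x_e)\ge1&&\text{for } U\subseteq V\setminus T,\ I\subseteq\delta(U),\ |I|\text{ odd},\\
(4)\quad&0\le x\le1 .
\end{aligned}
$$

Our main result is that this bound is nearly attained, however large the graph and its cuts may be.

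**Theorem 1.** *For every graph $G$ and every set $T$ of even cardinality $t\ge 2$,*
$$\rho-200\,t^3\le\nu\le\rho .$$

By the minimax theorem,
$$\rho=\min_{\ell}\ \max\{\ell(F): F\text{ even}\},$$
where $\ell$ ranges over convex combinations of incidence vectors of $T$-cuts. The maximum is a Chinese postman problem, so $\ell$ is an easily checked certificate. Inequalities (2) and (3) can be separated as in [17]. Hence $\rho$ can be computed in polynomial time [10], even if edge multiplicities are written in binary.

In the next theorem parallel edges are listed one by one.

**Theorem 2.**

(a) *One can find $\rho-O(t^3\log m)$ edge-disjoint $T$-joins in polynomial time.*

(b) *For fixed $t$, one can find at least $\rho-200t^3$ of them in polynomial time.*

(c) *For fixed $t$ and $\varepsilon>0$, one can find at least $(1-\varepsilon)\nu$ of them in polynomial time.*

In contrast, packing Steiner trees is APX-hard with four terminals [3]. The error in Theorem 1 must grow at least linearly with $t$, as we show in Section 6. The theorem is informative when $\lambda$ is large compared with $t^3$, so it has no bearing on the conjectures mentioned above.

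The closest earlier results concern paths between terminals. Mader [16] determined the maximum number of edge-disjoint such paths, Karzanov [14] added edge costs, and Hirai & Pap [11] added rewards given by a tree metric. Their theorems optimize one linear function. They lead to a convex combination of path systems that meets all $T$-cut requirements on average, whereas we need one edge set that nearly meets all of them. Our main step is to show that the systems can be chosen so that any two differ along unbranched chains, apart from $O(t)$ edges. We then merge them by cutting the chains with a theorem of Stromquist & Woodall [21]. This use of [21] is borrowed from the work of Grandoni, Ravi, Singh & Zenklusen [9] on budgeted matchings.

We need some notation. The incidence vector of $F$ is $\chi^F$. For capacities $x\ge0$, let $\lambda(x)$ be the minimum capacity of a $T$-cut. For $A\subset T$ let
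$$\lambda_A(x)=\min\{x(\delta(X)):X\cap T=A\}.$$
A *$T$-path* joins two different terminals and contains no other terminal. A *system* $\mathcal P$ is a set of edge-disjoint $T$-paths, and $\chi^{\mathcal P}$ is the incidence vector of their union. The vector $h^{\mathcal P}$ gives the number of paths between each two terminals. We regard it as a capacity vector on the complete graph $K_T$. We fix a terminal $r$. All our laminar families consist of nonempty sets that avoid $r$.

Section 2 derives the convex combination from Hirai-Pap's theorem. Section 3 outlines the algorithm. Section 4 chooses the systems and Section 5 merges them. The two theorems are proved in Section 6.

## 2. Hirai-Pap's theorem

We use three classical results. Each of them comes with a polynomial algorithm.

**(A)** (Edmonds & Johnson [6]; see [19, Chapter 36].) Declare some inner nodes *balanced*, and at each of them label every incident edge as entering or leaving. Consider the even sets that have as many entering as leaving edges at each balanced node. Their convex hull is given by (3), (4) and the balance equations. This is the theorem on bidirected graphs, with a loop of coefficient $-2$ at each of the other inner nodes.

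**(B)** (The locking theorem of Karzanov and Lomonosov; see [8].) Let $F$ be even and let $\mathcal A$ be a laminar family on $T$. Then $F$ contains a system $\mathcal P$ with $h^{\mathcal P}(\delta(A))=\lambda_A(\chi^F)$ for all $A\in\mathcal A$.

**(C)** (Edmonds & Johnson [7].) For lengths $\ell\ge0$, the minimum length of a $T$-join equals the maximum of $\sum y_A$ over weights $y\geq 0$ on odd sets with $\sum y_A\chi^{\delta(A)}\le\ell$. Some optimal $y$ has laminar support.

Together with (B), the next lemma is a form of Hirai-Pap's theorem. We include a proof of the form that we need.

**Lemma 2.1.** *Let $\mathcal A$ be a laminar family on $T$, let $y\in\mathbb R_+^{\mathcal A}$ and $\pi\in\mathbb R_+^E$, and put $f(z)=\sum_A y_A\lambda_A(z)-\pi z$. For every $x\in P(G)$ there is an even set $F$ with $f(\chi^F)\ge f(x)$.*

**Proof.** A *frame* for $z\in P(G)$ consists of sets $X_A^-\subseteq X_A^+$, for $A\in\mathcal A$, that both attain $\lambda_A(z)$. We also require that $X_A^+\subseteq X_{A'}^-$ if $A\subsetneq A'$, and that $X_A^+\cap X_{A'}^+=\emptyset$ if $A\cap A'=\emptyset$. By uncrossing, the minimal sets attaining $\lambda_A(x)$ give a frame for $x$ with $X_A^-=X_A^+$.

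Given $z$ and a frame for it, put $R_A=X_A^+\setminus X_A^-$. These are disjoint sets of inner nodes. We shall find either an even $F$ with $f(\chi^F)\ge f(z)$, or a point $w\in P(G)$ with $f(w)\ge f(z)$ and a frame for $w$ with larger $\bigcup R_A$. The lemma then follows by iteration.

A maximum flow from $A$ to $T\setminus A$ under the capacities $z$ saturates $\delta(X_A^-)$ and $\delta(X_A^+)$. Declare the nodes of $R_A$ balanced. Edges from $X_A^-$ enter them, and edges to $V\setminus X_A^+$ leave them. Replace each edge $e$ inside $R_A$, carrying flow $\varphi_e$, by two opposite arcs with values $(z_e\pm\varphi_e)/2$ and cost $\pi_e$. Do this for every $A$.

The resulting vector satisfies the balance equations. It also satisfies (3), because if $z_e$ is split into $z'$ and $z''$, and $b',b''\in\{0,1\}$, then
$$|z'-b'|+|z''-b''|\ge|z_e-((b'+b'')\bmod 2)| .$$
Apply (A) to the linear function $g(w)=\sum y_Aw(\delta(X_A^-))-\pi w$, and cancel pairs of opposite arcs. This gives an even set $F$ such that $v=\chi^F$ satisfies $g(v)\ge g(z)=f(z)$. Under the capacities $v$ there is a flow across each $R_A$ that saturates both of its cuts. The same is therefore true for every $w$ on the segment $[z,v]$.

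The *chambers* are the sets $X_A^-\setminus\bigcup_{A'\subsetneq A}X_{A'}^+$ and the set $V\setminus\bigcup_A X_A^+$. The cut of each $X=X_A^\pm$ has $R_A$ on one side and a chamber on the other. Consider the inequalities
$$w(\delta(X\triangle U))\ge w(\delta(X)),\tag{5}$$
where $U$ is any set of inner nodes of that chamber. They hold for $z$.

We claim that if $w\in[z,v]$ satisfies (5), then our frame is a frame for $w$. By the max-flow min-cut theorem, a flow that saturates $\delta(X)$ can be carried through the chamber to its terminals and to its other cuts. Start at a cut $\delta(X_A^\pm)$ and move away from it, through chambers and sets $R_{A'}$ alternately. When a new cut is reached with flow $\varphi_e\le w_e$ on its edges, decompose the saturating flow on its far side into paths, and scale the paths that start with $e$ by $\varphi_e/w_e$. Eventually all flow ends at terminals. Doing this on both sides gives a flow between $A$ and $T\setminus A$ that saturates the starting cut. This proves the claim.

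If $v$ satisfies (5), then $f(v)=g(v)\ge f(z)$. Otherwise let $w$ be the last point of $[z,v]$ that does. Then $f(w)=g(w)\ge f(z)$, and (5) is an equation for some $X=X_A^\pm$ and $U\ne\emptyset$. Replacing $X$ by $X\triangle U$ enlarges $R_A$. □

**Lemma 2.2.** *Let $x\in P(G)$ and $\lambda(x)\ge k\ge0$. There are systems $\mathcal P_i$ and numbers $\mu_i>0$ with sum one such that*
$$\sum\mu_i\chi^{\mathcal P_i}\le x\qquad\text{and}\qquad\lambda\Big(\sum\mu_ih^{\mathcal P_i}\Big)\ge k .$$

**Proof.** Consider the following inequalities in nonnegative variables $\ell$ on the edges of $K_T$, $\pi$ on $E$, and $s$:
$$
\begin{aligned}
(6)\quad&s-\ell(J)\le0&&\text{for every $T$-join $J$ of }K_T,\\
(7)\quad&\ell h^{\mathcal P}+\pi(x-\chi^{\mathcal P})-ks\le-1&&\text{for every system }\mathcal P.
\end{aligned}
$$
Suppose that (6) holds. Then (C) gives a laminar $y$ with $\sum y_A\ge s$. By Lemma 2.1 and (B), some system $\mathcal P$ satisfies
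$$\ell h^{\mathcal P}-\pi\chi^{\mathcal P}\ge\sum y_Ah^{\mathcal P}(\delta(A))-\pi\chi^{\mathcal P}\ge\sum y_A\lambda_A(x)-\pi x\ge ks-\pi x .$$
So (6)-(7) has no solution. Farkas' lemma gives multipliers $\alpha_J\ge0$ and $\mu_{\mathcal P}\ge0$ with
$$\sum\mu_{\mathcal P}=1,\quad\sum\mu_{\mathcal P}\chi^{\mathcal P}\le x,\quad\sum\mu_{\mathcal P}h^{\mathcal P}\ge\sum\alpha_J\chi^J,\quad\sum\alpha_J\ge k .$$
Since every $T$-join meets every $T$-cut, the result follows. □

## 3. The algorithm

As in [2], we decompose the graph along a laminar family $\mathcal L$ of odd sets. For $X\in\mathcal L\cup\{V\}$, the *children* of $X$ are the maximal members properly contained in it. The *piece* $N$ of $X$ is what remains of $X$ after removing its children. The pieces form a tree, rooted at the piece of $V$.

Let $G_N$ be obtained by shrinking each child of $X$ to a node, and also $V\setminus X$ if $X\neq V$. The new nodes are the *ports* of $N$. Let $T_N$ consist of the ports and the terminals in $N$. It is nonempty and has even cardinality. Let $\lambda^N(x)$ be the minimum capacity of a $T_N$-cut of $G_N$.

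**Lemma 3.1.** *For all $x\ge0$ we have $\lambda(x)\ge\sum_N\lambda^N(x)-\sum_{X\in\mathcal L}x(\delta(X))$.*

**Proof.** By induction it is enough to treat $\mathcal L=\{X\}$. Let $Y$ define a minimum $T$-cut. After complementing $Y$ if necessary, $X\cap Y$ is odd, and then so is $X\cup Y$. These two sets define cuts of the required kind in the two pieces, and
$$x(\delta(Y))\ge x(\delta(X\cap Y))+x(\delta(X\cup Y))-x(\delta(X)).\qquad\square$$

**Lemma 3.2.** *Let $x,z\ge0$ satisfy $x(\delta(X))=z(\delta(X))=k$ for all $X\in\mathcal L$, and let $\lambda(x)\ge k>\lambda(z)$. Then there are $w\in[x,z]$ and an odd set $Y\notin\mathcal L$ such that $\mathcal L\cup\{Y\}$ is laminar and $\lambda(w)=w(\delta(Y))=k$.*

**Proof.** There are $|\mathcal L|+1$ pieces. By Lemma 3.1, a point $w$ of the segment has $\lambda(w)\ge k$ if and only if $\lambda^N(w)\ge k$ for all $N$. At the last such point, some $T_N$-cut $\delta(Y)$, with $r\notin Y$, has $w(\delta(Y))=k>z(\delta(Y))$. This $Y$ is as required. □

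The next lemma shows that it suffices to find a well connected edge set that is nearly even.

**Lemma 3.3.** *If at most $2\gamma$ inner nodes have odd degree in $F\subseteq E$, then $F$ contains at least $\lambda(\chi^F)-\gamma-t^2/2$ edge-disjoint $T$-joins.*

**Proof.** Put $\kappa=\lambda(\chi^F)$. Add at most $\gamma+t/2$ new edges to $F$ so that all degrees become even. By Lovász's theorem [15], all inner nodes can be split off while preserving the edge-connectivity between any two terminals. We obtain a graph $H$ on $T$ whose edges represent edge-disjoint trails.

All $T$-cuts of a graph have size at least $\kappa$ if and only if every class of mutually $\kappa$-edge-connected terminals has even cardinality. Indeed, if the classes are even, then every odd set splits one of them. For the converse, delete the edges of weight less than $\kappa$ from a Gomory-Hu tree. None of them defines a $T$-cut, so each remaining component has an even number of terminals.

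It follows that all $T$-cuts of $H$ have size at least $\kappa$. View $H$ as a capacity vector on $K_T$. A basic maximum fractional packing has value at least $\kappa$ and uses at most $\binom t2$ different $T$-joins. Round its weights down, expand the edges into trails, and discard the $T$-joins that contain a new edge. □

The algorithm is as follows.

**Pack disjoint $T$-joins**

- Step 0. Solve (1)-(4) and set $k\leftarrow\rho$.
- Step 1. Find a laminar family $\mathcal L$ of tight odd sets, and an optimal solution that is extreme on their cuts.
- Step 2. From this solution obtain at most $2t$ systems that together meet all $T$-cut requirements on average.
- Step 3. Merge them into an edge set $F^*$ with $\lambda(\chi^{F^*})\ge k-2\gamma$ and at most $2\gamma$ inner nodes of odd degree.
- Step 4. Apply Lemma 3.3 to $F^*$.

The next two sections show that this can be done with $\gamma\le64t^3$.

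## 4. Finding the systems in Steps 1 and 2

For a laminar family $\mathcal L$ of odd sets, let $B$ be the set of edges that are incident with a terminal or lie in some $\delta(X)$ with $X\in\mathcal L$. Let
$$Q=\{z\in P(G): z(\delta(X))=k\text{ for all }X\in\mathcal L\}.$$
A subscript $B$ denotes projection onto the coordinates in $B$.

**Lemma 4.1.** *After deleting some edges of $G$, there are $\mathcal L$ and $x\in Q$ with $\lambda(x)\ge k$ such that*

(i) *$G-B$ is a forest;*

(ii) *$x_B$ is a vertex of $Q_B$, and no other point of $Q_B$ is coordinatewise at most $x_B$.*

**Proof.** Choose $\mathcal L$ of maximum cardinality such that $Q$ contains a point $z$ with $\lambda(z)\ge k$. By Lemma 3.2, every point of $Q$ then has this property. Keep only $B$ and a maximal forest of $G-B$. Taking symmetric differences with fundamental cycles turns any even set into an even set of the remaining graph, without changing it on $B$. So $Q$ remains nonempty. Choose $x\in Q$ with $x_B$ lexicographically minimum. □

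From now on we use only the conclusions of this lemma. Subdivide each edge of $B$, putting one new node in each piece on the tree path between the pieces of its ends, both included. Extend $x$ and $\mathcal L$ accordingly, and define $B$ by the same rule as before. This only duplicates coordinates and adds pendant edges and isolated nodes to $G-B$. It preserves $\nu$ and the conclusions of Lemma 4.1. In addition we now have

(iii) *the ends of every edge lie in the same piece or in adjacent pieces, and every neighbor of a terminal is an inner node of the same piece.*

Apply Lemma 2.2 to $x$. Put $\bar x=\sum\mu_i\chi^{\mathcal P_i}$ and $h=\sum\mu_ih^{\mathcal P_i}$. For $X\in\mathcal L$,
$$k\ge\bar x(\delta(X))\ge h(\delta(X\cap T))\ge k .$$
Thus $\bar x\in Q$, and $\bar x_B=x_B$ by (ii). Let $\Phi$ be the smallest face of $P(G)_B$ that contains $x_B$. We conclude that

(iv) *each path of each $\mathcal P_i$ has at most one edge in each $\delta(X)$, $X\in\mathcal L$, and the projection of each $\chi^{\mathcal P_i}$ lies in $\Phi$.*

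**Lemma 4.2.** *Among these systems there are $\mathcal P_1,\dots,\mathcal P_q$, with $q\le2t$, and new multipliers $\mu_i>0$ with sum one, such that*
$$\lambda\Big(\sum_{i}\mu_ih^{\mathcal P_i}\Big)\ge k\qquad\text{and}\qquad\sum_{i}\mu_i\chi^{\mathcal P_i}(\delta(X))=k\quad\text{for all }X\in\mathcal L.\tag{8}$$

**Proof.** Consider the laminar families $\mathcal A\supseteq\{X\cap T:X\in\mathcal L\}$ of odd subsets of $T$ for which some convex combination $h$ of the vectors $h^{\mathcal P_i}$ has $\lambda(h)\ge k$ and $h(\delta(A))=k$ for all $A\in\mathcal A$. Choose a largest one. By Lemma 3.2, applied in $K_T$, every convex combination satisfying these equations has $\lambda(h)\ge k$. A basic solution has at most $|\mathcal A|+1\le2t$ positive multipliers. The equations in (8) follow from (iv). □

Let $E_i$ be the edge set of $\mathcal P_i$. We now study how two of these sets differ.

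A piece with two ports and no terminal is a *ring*. The number of rings is not bounded in terms of $t$, but each ring carries only one commodity. For a ring $N$, call $S\subseteq\delta(N)$ *linkable* if it is the set of end edges of a family of edge-disjoint paths between the two ports of $G_N$. By (iv), each $E_i\cap\delta(N)$ is linkable. The following is a standard exchange property of flows.

**Lemma 4.3.** *If $S$ and $S'$ are linkable, then $S\triangle S'$ can be partitioned into pairs so that $S\triangle Z$ is linkable for every union $Z$ of pairs.*

**Proof.** Regard each edge inside $N$ as two opposite arcs. Orient the paths for $S$ and $S'$ from the first port to the second, obtaining arc sets $K$ and $K'$. The arcs of $K'\setminus K$, with the reversed arcs of $K\setminus K'$, are balanced at every node of $N$. So they decompose into cycles inside $N$ and trails that meet the ports just at their two ends. Pair the first and last edges of each trail. Changing $K$ along any set of trails keeps it balanced. After opposite arcs are cancelled, it contains the required paths. □

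The inner nodes outside the rings are *core nodes*. An edge that joins two core nodes and is not in $B$ is a *core edge*. The core edges and the edges of $B$ are *visible*. Every other edge lies inside a ring.

For $i\ne j$, an *$(i,j)$-block* is a component of the graph formed by the core nodes and the core edges not in $E_i\triangle E_j$. Its *degree* is the number of edges of $E_i\triangle E_j$ incident with it. By (i), none of these edges has both ends in the block, so the degree is even. A block is *heavy* if its degree is at least four. The next lemma is the key to the proof.

**Lemma 4.4.** *The degrees of the heavy $(i,j)$-blocks add up to at most $8t$.*

**Proof.** In each ring $N$ apply Lemma 4.3 to $E_i\cap\delta(N)$ and $E_j\cap\delta(N)$. Form a graph $D$ whose edges are the visible edges of $E_i\triangle E_j$. Its nodes are the blocks of positive degree, the pairs of all rings, and one node representing $T$. An end of an edge that lies in a ring is attached to the pair of that ring containing the edge. Every block and every pair has even degree, so the remaining node has even degree too.

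Let $Z$ belong to the cycle space of $D$, and let $u^Z$ be the incidence vector of $(E_i\triangle Z)\cap B$. We show that $u^Z\in P(G)_B$. Each block contains an even number of nodes of odd degree in $E_i\triangle Z$. It is connected, so these parities can be corrected with core edges of the block. At a ring $N$ the set $Z$ consists of whole pairs, so $(E_i\triangle Z)\cap\delta(N)$ is linkable. Replace the edges inside $N$ by those of the corresponding paths. The result is an even set, and nothing has changed on $B$.

The set $E(D)\setminus Z$ also belongs to the cycle space, and
$$u^Z+u^{E(D)\setminus Z}=u^{\emptyset}+u^{E(D)} .$$
The vectors on the right are the projections of $\chi^{E_i}$ and $\chi^{E_j}$, which lie in $\Phi$. Since $\Phi$ is a face, $u^Z\in\Phi$.

Let $L$ be the real span of the vectors $u^Z-u^\emptyset$. Every $g\in L$ is parallel to $\Phi$. By linkability, $g$ has the same sum on the two cuts of each ring. Two members of $\mathcal L$ with the same terminals are nested, and all pieces between them are rings. So, for $X\in\mathcal L$, the number $g(\delta(X))$ depends only on $X\cap T$. There are at most $2t$ such intersections.

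If all these numbers are zero, then $x_B\pm\varepsilon g\in Q_B$ for small $\varepsilon>0$, because $x_B$ is in the relative interior of $\Phi$. By (ii) this forces $g=0$. Hence $\dim L\le2t$.

Modulo 2, the vector $u^Z-u^\emptyset$ is the incidence vector of $Z\cap B$. By (i), no cycle of $D$ consists of core edges only. Therefore a basis of the cycle space gives vectors that are independent modulo 2, and so independent over the reals. The cycle space thus has dimension at most $2t$. Summing over the nonisolated nodes of $D$, we get
$$\sum_v(\deg v-2)\le4t .$$
All terms are nonnegative, and $\deg v\le2(\deg v-2)$ for a heavy block. □

Let $C_0$ be the union, over all $i<j$, of the sets of edges of $E_i\triangle E_j$ incident with heavy $(i,j)$-blocks. Then
$$|C_0|\le\binom q2\,8t\le16t^3 .$$

## 5. Merging the systems in Step 3

We first specify the quantities to be preserved. Let $N$ be a piece that is not a ring. By (iii) and (iv), a path of $\mathcal P_i$ that meets $N$ appears in $G_N$ as a single $T_N$-path containing a core node. Call this a *segment* of $\mathcal P_i$, and choose one of its core nodes as its *anchor*.

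For a core node $w$ define a vector $a_i(w)\in\mathbb Z_+^d$. It has the following coordinates for each piece $N$ that is not a ring. They are zero unless $w\in N$.

- For each two elements of $T_N$, the number of segments of $\mathcal P_i$ that join them and have anchor $w$.
- If $N$ is the piece of $X\in\mathcal L$, the number of edges of $E_i\cap\delta(X)$ incident with $w$.

The pieces form a tree, so $\sum_N(|T_N|-2)=t-2$. Apart from the rings, at most $t$ pieces have $|T_N|=2$, and each gives at most two coordinates. A piece with $|T_N|\ge4$ gives at most $\binom{|T_N|}2+1\le2(|T_N|-2)^2$. Hence
$$d\le2t+2(t-2)^2\le2t^2 .$$

A *mixture* of $\mathcal P_1,\dots,\mathcal P_j$ consists of sets $F$ and $C\supseteq C_0$ of visible edges, a probability vector $p_w$ on $\{1,\dots,j\}$ for each core node $w$, and a linkable set $S_N$ for each ring $N$. With $M_j=\mu_1+\dots+\mu_j$, we require the following.

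(M1) If $p_w(i)>0$, then $F$ and $E_i$ agree on the edges at $w$ that are not in $C$.

(M2) If $ww'$ is a core edge not in $C$, then $p_w=p_{w'}$.

(M3) For each ring $N$, the sets $F$ and $S_N$ agree on $\delta(N)\setminus C$.

(M4) $\displaystyle\sum_w\sum_{i\le j}p_w(i)a_i(w)=\frac1{M_j}\sum_w\sum_{i\le j}\mu_ia_i(w)$.

Thus a mixture uses an integral set of edges, although the routing through them may be fractional. Inconsistencies are allowed only on $C$.

**Lemma 5.1.** *There is a mixture of $\mathcal P_1,\dots,\mathcal P_q$ with $|C|\le64t^3$.*

**Proof.** The system $\mathcal P_1$ itself gives a mixture for $j=1$ with $C=C_0$. It suffices to pass from $j-1$ to $j$ while adding at most $12d\le24t^2$ edges to $C$.

Let $\Delta$ be the set of visible edges in $(F\triangle E_j)\setminus C$. A *group* is a component of the graph formed by the core nodes and the core edges outside $C\cup\Delta$. By (M2), $p_w$ is constant on a group. Choose $i$ in its support. By (M1), the group lies in one $(i,j)$-block, and its incident edges in $\Delta$ belong to $E_i\triangle E_j$. They are not in $C_0$, so if there are any, the block is not heavy. Hence at most two edges of $\Delta$ are incident with the group, each with just one end in it.

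In each ring apply Lemma 4.3 to $S_N$ and $E_j\cap\delta(N)$. The resulting pairs and the groups are the *items*. By (M3), every end of an edge of $\Delta$ that is not a terminal belongs to an item. Each item meets at most two such edges, so $\Delta$ joins the items into paths and cycles. List the items so that those of each path or cycle appear consecutively and in order. Then an edge of $\Delta$ between two items joins consecutive items, except for one *closing edge* in each cycle.

For a group $I$ put
$$b_I=\sum_{w\in I}\sum_{i<j}p_w(i)a_i(w),\qquad b'_I=\sum_{w\in I}a_j(w).$$
For a pair $I$ put $b_I=b'_I=0$. We look for numbers $\theta_I\in[0,1]$ with
$$\sum_I\theta_I(b'_I-b_I)=\frac{\mu_j}{M_j}\sum_I(b'_I-b_I),\tag{9}$$
and for a small set of *marked* items, such that

(10) every unmarked item has $\theta_I\in\{0,1\}$, and consecutive unmarked items have the same value.

Stromquist & Woodall [21] proved that, given $s$ finite nonatomic measures on an interval and $\theta\in[0,1]$, some union of at most $s$ intervals contains exactly the fraction $\theta$ of each measure. Represent the items by consecutive unit intervals, and spread $b_I$ and $b'_I$ uniformly over the interval of $I$. This gives $2d$ measures. Apply the theorem with $\theta=\mu_j/M_j$, and let $\theta_I$ be the length selected from the interval of $I$. Then (9) holds. For each of the at most $4d$ endpoints, mark one item whose closed interval contains it. Then (10) holds.

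Now make the following changes.

- Add to $C$ the edges of $\Delta$ at marked items, and the closing edge of each cycle that has a marked item. These are at most three edges per marked item.
- Each remaining edge of $\Delta$ meets one or two items, which have a common value $0$ or $1$. If this value is $1$, change $F$ to agree with $E_j$ on the edge.
- For $w$ in a group $I$, multiply $p_w$ by $1-\theta_I$ and set $p_w(j)=\theta_I$.
- Replace each $S_N$ by its symmetric difference with the pairs of value $1$. It remains linkable.

To check (M1) and (M3), take a visible edge outside the new set $C$. If it is not in $\Delta$, then the old $F$, the new $F$ and $E_j$ agree on it, and it belongs to no pair. If it is in $\Delta$, then either the edge and its items are all unchanged, or they all switch to $\mathcal P_j$. In both cases the conditions hold.

The ends of a core edge outside the new $C$ had equal vectors $p_w$, and their groups have equal values. This gives (M2). Finally, by (9) the new left side of (M4) is
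$$\frac{M_{j-1}}{M_j}\sum_Ib_I+\frac{\mu_j}{M_j}\sum_Ib'_I ,$$
as required. □

Given a mixture of all $q$ systems, let $F^*$ consist of $F\setminus C$ and, for each ring $N$, the edges inside $N$ of a family of paths that links $S_N$.

**Lemma 5.2.** *At most $2|C|$ inner nodes have odd degree in $F^*$, and $\lambda(\chi^{F^*})\ge k-2|C|$.*

**Proof.** By (M1) and (M3), an inner node that meets no edge of $C$ has even degree. This proves the first assertion.

Write $v=\chi^{F^*}$. Let $c_N$ be the number of ends of edges of $C$ that lie in the piece $N$, so that $\sum c_N=2|C|$. By Lemma 3.1, it is enough to prove that $\lambda^N(v)\ge k-c_N$ for the root piece, and that
$$\lambda^N(v)\ge v(\delta(X))-c_N\tag{11}$$
for the piece $N$ of each $X\in\mathcal L$.

If $N$ is a ring, then $v(\delta(X))\le|S_N|/2$. Of the $|S_N|/2$ paths that link $S_N$, all but at most $c_N$ lie in $F^*$. This gives (11).

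Suppose that $N$ is not a ring. Give a segment of $\mathcal P_i$ in $N$ with anchor $w$ the weight $p_w(i)$. By (M4), the total weight between any two elements of $T_N$ is the same as if each segment of $\mathcal P_i$ had weight $\mu_i$. A $T_N$-cut of $G_N$ determines an odd set $A\subset T$. Every path with exactly one end in $A$ has a segment whose ends are separated by this cut. By (8), the separated segments have total weight at least $k$.

The segments that meet $C$ have total weight at most $c_N$. To see this, walk along such a segment from its anchor to a nearest edge $e\in C$, reaching it at a core node $w$. By (M2), the weight of the segment is $p_w(i)$. For fixed $e$ and $w$ there is at most one segment from each system, so their weights add up to at most one.

On a segment that avoids $C$, all core nodes have the same vector $p_w$. If its weight is positive, it lies in $F^*$ by (M1). Each edge of $G_N$ has a core end $w\in N$, so these segments put a load of at most $\sum_ip_w(i)=1$ on it. It follows that $\lambda^N(v)\ge k-c_N$.

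If moreover $N$ is the piece of $X\in\mathcal L$, then every edge of $\delta(X)$ has a core end in $N$. By (M1), (M4) and (8),
$$v(\delta(X))\le\sum_{w\in N\setminus T}\sum_ip_w(i)\,|E_i\cap\delta(X)\cap\delta(\{w\})|=\sum_i\mu_i|E_i\cap\delta(X)|=k .$$
So (11) holds in this case too. □

## 6. Final analysis

**Proof of Theorem 1.** We have already seen that $\nu\le\rho$. Lemmas 5.1, 5.2 and 3.3 give
$$\nu\ge\rho-3|C|-t^2/2\ge\rho-192t^3-t^2/2\ge\rho-200t^3.\qquad\square$$

**Proof of Theorem 2.** We may discard isolated inner nodes, and the case of an isolated terminal is trivial. So $|V|\le2m$. We use the equivalence of separation and optimization [10] throughout.

The proof of Lemma 2.1 has at most $|V|$ rounds. Each solves a bidirected matching problem and a linear program in one variable, whose constraints (5) are separated by minimum cuts. A round multiplies the common denominator of $z$ by $O(m)$, so the numbers have polynomial size. The proof of Lemma 2.2 then finds, for any $(\ell,\pi,s)\geq 0$, a violated inequality (6) or (7) in polynomial time. The ellipsoid method produces an infeasible subsystem of polynomial size, and from it we compute the multipliers.

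The maximum choices in Lemmas 4.1 and 4.2 are made greedily. For the current laminar family, compute the lexicographic minimum or the basic solution, respectively. If it has a $T$-cut of capacity less than $k$, compute by linear programming a point that satisfies the same equations and all cut requirements. Then enlarge the family by Lemma 3.2. This happens at most $2|V|$ times. Step 4 is polynomial as well.

It remains to solve (9)-(10). For fixed $t$, try every choice of at most $4d$ marked items and every assignment of $0$ or $1$ to the stretches between them. Each choice leaves a linear system for the values of the marked items. This proves (b).

For general $t$, keep a partition of the list into runs of items with a common value. Start with one run of value $\mu_j/M_j$. In each round, halve every run that has a fractional value and more than one item. Keeping the integral values fixed, move to a basic solution of (9) in the values of the other runs. At most $d$ runs stay fractional. After $O(\log m)$ rounds each of them is a single item, and there are $O(d\log m)$ runs altogether. Marking the last item of every run gives (10). Thus $|C|=O(t^3\log m)$.

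To control the size of the numbers, replace $p$ after each merge by a basic solution of (M1), (M2) and (M4). For fixed $F$ and $C$, these are linear conditions of polynomial size on the probability vectors. This proves (a).

For (c), use (b) if $\rho\ge200t^3/\varepsilon$. Otherwise $\nu$ is bounded by a constant. Every $T$-join contains $t/2$ edge-disjoint paths that pair the terminals, and the union of such paths is a $T$-join. So a maximum packing can be found by solving a constant number of edge-disjoint paths problems, each with a constant number of paths. This takes polynomial time by the algorithm of Robertson & Seymour [18]. □

Finally we show that the error must depend on $t$. In the Example, attach a new node to each inner node by $3n$ parallel edges, and make all nodes terminals. Then $t=8n+4$, and $\rho=\lambda=3n$ because there are no inner nodes. Contracting the new edges turns disjoint $T$-joins into disjoint $T$-joins of the original example, so $\nu\le2n$. Hence $\rho-\nu\ge(t-4)/8$. We do not know the true order of the largest gap, nor whether $\nu$ can be computed exactly in polynomial time for every fixed $t$.

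## References

[1] A. Abdi, G. Cornuéjols and Z. Palion, On dyadic fractional packings of $T$-joins, *SIAM J. Discrete Math.* 36 (2022).

[2] F. Barahona, Fractional packing of $T$-joins, *SIAM J. Discrete Math.* 17 (2004).

[3] J. Cheriyan and M. R. Salavatipour, Hardness and approximation results for packing Steiner trees, *Algorithmica* 45 (2006).

[4] J. Cohen and C. L. Lucchesi, Minimax relations for $T$-join packing problems, *Proc. Fifth Israeli Symposium on Theory of Computing and Systems*, 1997.

[5] M. DeVos and P. Seymour, Packing $T$-joins, *J. Graph Theory* 72 (2013).

[6] J. Edmonds and E. L. Johnson, Matching: a well-solved class of integer linear programs, in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[7] J. Edmonds and E. L. Johnson, Matching, Euler tours and the Chinese postman, *Math. Programming* 5 (1973).

[8] A. Frank, A. V. Karzanov and A. Sebő, On integer multiflow maximization, *SIAM J. Discrete Math.* 10 (1997).

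[9] F. Grandoni, R. Ravi, M. Singh and R. Zenklusen, New approaches to multi-objective optimization, *Math. Programming* 146 (2014).

[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[11] H. Hirai and G. Pap, Tree metrics and edge-disjoint $S$-paths, *Math. Programming* 147 (2014).

[12] I. Holyer, The NP-completeness of edge-coloring, *SIAM J. Comput.* 10 (1981).

[13] P. Jiang, Y. Ma and Y. Shi, Seymour's edge-coloring conjecture for planar $r$-graphs, arXiv:2612.43924.

[14] A. V. Karzanov, Multiflows and disjoint paths of minimum total cost, *Math. Programming* 78 (1997).

[15] L. Lovász, On some connectivity properties of Eulerian graphs, *Acta Math. Acad. Sci. Hungar.* 28 (1976).

[16] W. Mader, Über die Maximalzahl kantendisjunkter $A$-Wege, *Arch. Math.* 30 (1978).

[17] M. W. Padberg and M. R. Rao, Odd minimum cut-sets and $b$-matchings, *Math. Oper. Res.* 7 (1982).

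[18] N. Robertson and P. D. Seymour, Graph minors XIII. The disjoint paths problem, *J. Combin. Theory Ser. B* 63 (1995).

[19] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[20] P. D. Seymour, On multi-colourings of cubic graphs, and conjectures of Fulkerson and Tutte, *Proc. London Math. Soc.* 38 (1979).

[21] W. Stromquist and D. R. Woodall, Sets on which several measures agree, *J. Math. Anal. Appl.* 108 (1985).
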